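# Double Inertial Krasnoselskii–Mann Iterations with Unbounded Memory: An Exact Solvability Criterion in Finite Dimensions and a Barrier in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study double inertial Krasnoselskii–Mann iterations whose real parameters are fixed in advance and whose inertial terms may use all earlier iterates. If such a method reaches a fixed point of a continuous mapping of $\mathbb R^d$ from every starting point, then each invariant affine subspace contains a fixed point. We prove that this condition is also sufficient, in the following uniform sense. For any probability distribution on such mappings and starting points, one deterministic choice of parameters, depending on the distribution, gives almost sure convergence to a fixed point, even under sufficiently small perturbations. No boundedness, smoothness or nonexpansiveness is assumed. The exceptional null set cannot in general be removed. In an infinite-dimensional Hilbert space the criterion fails: for each $L>1$, no prescribed scheme, deterministic or random, has vanishing residuals for all compact $L$-Lipschitz mappings. For compact mappings that equal the starting point outside a bounded set, however, one random inertial scheme approaches the fixed point set almost surely in every Banach space, and no scheme built from convex combinations does. The results are qualitative and give no rates.

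**MSC:** 47H09, 47H10, 47H40, 47J26

**Keywords:** Fixed points; inertial iteration; perturbation parameters; compact mappings; random fixed points

## 1. INTRODUCTION

Let $\mathbb X$ be a real Banach space and let $T:\mathbb X\to\mathbb X$ have fixed point set $F(T)$. We call $\|u-Tu\|$ the residual of $u$. The mapping $T$ is called

i. $L$-Lipschitz if $\|Tu-Tv\|\le L\|u-v\|$ for all $u,v$, and nonexpansive if this holds with $L=1$;

ii. quasi-nonexpansive if $F(T)\neq\emptyset$ and $\|Tu-p\|\le\|u-p\|$ for all $u\in\mathbb X$ and $p\in F(T)$;

iii. compact if it is continuous and $T(\mathbb X)$ is relatively compact;

iv. *admissible* if it is continuous and every nonempty closed affine subspace $A$ with $T(A)\subset A$ contains a fixed point.

**Remark 1.1.** Compact mappings are admissible by Schauder's theorem. In $\mathbb R^d$, so are continuous quasi-nonexpansive mappings (Lemma 2.1). So are many unbounded expanding mappings, such as almost all complex polynomials of degree at least two (Corollary 3.6).

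The Krasnoselskii–Mann iteration [14, 15] is
$$u_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n .\tag{1.1}$$
In 1953, Mann introduced his averaging methods for arbitrary continuous self-mappings of compact convex sets, with the aim of constructing Schauder's fixed points. Franks and Marzec [10] obtained convergence for all continuous self-mappings of a compact interval. In higher dimensions, Ishikawa [12] treated Lipschitz pseudocontractions of compact convex sets by a two-step method, and Chidume and Mutangadura [3] showed that (1.1) can fail for them. Saari [19] and McMullen [16] proved impossibility theorems for certain stationary iterations. Scarf's algorithm [20] handles all of Brouwer's theorem, but it branches on the computed values.

Dong, Cho and Rassias [6] used two different inertial points, and multi-step inertia was studied in [7]. In 2025, Cortild and Peypouquet [4] analysed perturbed iterations of the form
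$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\ w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\ u_{n+1}=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n .\end{cases}\tag{1.2}$$
Wangkeeree et al. [23] asked whether (1.2) can be adapted to a wider class of mappings. They added a Halpern step and obtained strong convergence for quasi-nonexpansive mappings in Hilbert spaces; their proof uses the demiclosedness of $I-T$. Diakonikolas [5] and Bravo, Cominetti and Lee [2] have studied Halpern iterations for Lipschitz constants above one. For general mappings of that kind, their residual bounds do not tend to zero.

This leads us to ask where the widening of the class must end.

**Question 1.1.** *For which continuous mappings can an iteration of the type (1.2), with arbitrary memory and with parameters fixed in advance, find a fixed point?*

We obtain the following answers.

- In finite dimensions, the exact condition is admissibility. For any given distribution of admissible mappings and starting points, one deterministic scheme converges almost surely. A mapping that is not admissible defeats every scheme from some starting point (Theorem 3.3).
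- On a $\sigma$-compact family of finite-dimensional admissible mappings, one random scheme has vanishing residuals almost surely for every member (Theorem 3.4). No deterministic scheme has vanishing residuals for all bounded continuous mappings of $\mathbb R^4$ (Theorem 4.2).
- In an infinite-dimensional Hilbert space, no prescribed scheme works for all compact $L$-Lipschitz mappings when $L>1$ (Theorem 4.1). Since (1.1) has vanishing residuals when $L=1$, the threshold is exact.
- For compact mappings equal to the starting point outside a bounded set, one random inertial scheme works in every Banach space (Theorem 3.5). Averaging schemes cannot do this (Theorem 4.1), so extrapolation is strictly more powerful than averaging.

The main tool, Theorem 3.2, finds a random fixed point inside any closed invariant linear space of finite-dimensional random vectors. The related theorem of Drapeau et al. [8] concerns sets that are convex with respect to *random* coefficients. We may use only constant coefficients, and Ponosov [17] has shown that stochastic versions of Brouwer's theorem can fail on general invariant sets. Our use of complex polynomial approximation goes back to semi-iterative methods for linear systems [9]. Theorem 4.1 draws on the ideas behind Tsirelson's example [21] and non-endogenous recursions on trees [1].

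Section 2 contains the auxiliary lemmas. Section 3 presents the algorithm and its convergence analysis, and Section 4 proves the impossibility results. Section 5 gives an application to image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

A *problem* is a pair $(T,\bar u)$, where $\bar u$ is the starting point. A *program* $Y$ is a finite triangular array of real numbers $a_{ij}$. On a problem it produces the *lines*
$$x_i=\bar u+\sum_{j<i}a_{ij}(Tx_j-\bar u),\qquad i=1,\dots,k,$$
and the *value* $Y(T,\bar u)=x_k$. It is *averaging* if $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$ for all $i$.

By concatenating programs, we see that affine combinations of program values, and their images under $T$, are program values. Hence the iterates of all unperturbed Mann, Ishikawa, Halpern and inertial methods with prescribed parameters, started at $\bar u$, are program values. Rules that compute parameters from norms of iterates, such as the safeguard in [23], are outside this model. With such tests one can simply search exhaustively.

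Let $\mathcal S$ be the disjoint union over $d\ge1$ of the spaces $C(\mathbb R^d,\mathbb R^d)\times\mathbb R^d$, with locally uniform convergence of mappings. It is a Polish space, and the lines of a program are continuous on it. On a compact subset of $\mathcal S$ the mappings are equicontinuous and uniformly bounded on bounded sets. There, small errors in the arguments and values of $T$ change the lines of a fixed program by uniformly small amounts.

**Lemma 2.1.** *(a) Finite products of admissible mappings of Euclidean spaces are admissible.*

*(b) A continuous $T:\mathbb R^d\to\mathbb R^d$ is admissible if, for some $c$, we have $\langle Tx-x,x-c\rangle\le0$ whenever $\|x\|$ is large. This covers bounded mappings and quasi-nonexpansive mappings.*

*Proof.* (a) Let $A$ be invariant under $T_1\times T_2$. Its first projection is $T_1$-invariant, so it contains a fixed point $p_1$. The slice $\{x:(p_1,x)\in A\}$ is then a nonempty $T_2$-invariant affine subspace, so it contains a fixed point.

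(b) Let $A$ be invariant and let $c'$ be the projection of $c$ onto $A$. On a large sphere of $A$ centred at $c'$ we have $\langle Tx-x,x-c'\rangle=\langle Tx-x,x-c\rangle\le0$. By Brouwer's theorem, $Tx-x$ vanishes at some point of $A$. ∎

**Lemma 2.2** (Jankov–von Neumann; see [13, Theorem 18.1]). *Let $A,B$ be standard Borel spaces, let $\nu$ be a probability measure on $A$, and let $G\subset A\times B$ be Borel with $\nu$-almost all sections nonempty. Then some Borel $s:A\to B$ satisfies $(a,s(a))\in G$ for $\nu$-almost all $a$.*

Now fix a standard Borel probability space $(\Omega,\mu)$ and a Borel function $d:\Omega\to\mathbb N$. Let $L^0$ be the space of Borel fields $y(\omega)\in\mathbb R^{d(\omega)}$, with convergence in measure. Fields of $d(\omega)\times d(\omega)$ real matrices are topologized in the same way. For any sequence of fields $y_j$, the Borel–Cantelli lemma gives weights $\beta_j>0$ with $\sum_j\beta_j\|y_j(\omega)\|<\infty$ almost everywhere. We call these, and any smaller positive weights, *summing weights*.

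Let $\mathcal P$ be the real unital algebra of noncommutative polynomials in countably many variables. Given matrix fields $A_1,A_2,\dots$, write $b(\omega)=b(A_1(\omega),A_2(\omega),\dots)$ for $b\in\mathcal P$. Let $\mathcal A$ be the closure of the set of these fields.

A *factor at $\omega$* is a composition factor of the $\mathcal P$-module $\mathbb R^{d(\omega)}$. For almost every $\omega$, a given element of $\mathcal A$ takes its value in the finite-dimensional algebra $\{b(\omega):b\in\mathcal P\}$. It therefore acts on the factors at $\omega$.

Let $f:\mathbb C\to\mathbb R$ be Borel with $f(\bar z)=f(z)$. For a real matrix $a$, put $f[a]=\sum_zf(z)\Pi_z$, where the $\Pi_z$ are the spectral projections onto the generalized eigenspaces of $a$. This is a real polynomial in $a$, and it induces $f[a|_M]$ on each invariant subquotient $M$.

**Lemma 2.3.** *If $a\in\mathcal A$, then $f[a]\in\mathcal A$.*

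*Proof.* The functions $f$ with this property form an algebra that is closed under pointwise limits. By the monotone class theorem, it suffices to treat the indicators $f$ of the sets $\{\operatorname{Re}z\le s\}$ and $\{|\operatorname{Im}z|\le s\}$.

Write $\mathbb C$ as an increasing union of conjugation-symmetric compact sets $K_n$, each consisting of at most three disjoint closed rectangles on which $f$ is constant. Apply Runge's theorem to these constants on slightly larger disjoint rectangles, use Cauchy's estimates, and symmetrize. This gives real polynomials $p_n$ with $|p_n-f|\le1/n$ and $|p_n^{(j)}|\le1/n$ on $K_n$ for $1\le j\le n$. By the Jordan form, $p_n(a(\omega))\to f[a(\omega)]$ for every $\omega$. ∎

**Lemma 2.4.** *There is $h\in\mathcal A$ such that the following holds outside a null set. The matrix $h(\omega)$ acts on each factor as a real scalar, called its label. Two factors with the same label, at the same point or at different points, have the same annihilator in $\mathcal P$.*

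*Proof.* Write $\operatorname{spr}$ for the spectral radius. Fix $b\in\mathcal P$ with rational coefficients and put $e=1_{\{|z|>1\}}[b]\in\mathcal A$. Enumerate as $c_1,c_2,\dots$ the finite sums of terms $b'eb''$, where $b',b''\in\mathcal P$ have rational coefficients.

Let $M$ be a factor. If $\operatorname{spr}(b|_M)\le1$, then $e$ and all $c_j$ vanish on $M$. Otherwise $e|_M\ne0$. By Wedderburn's theorem the image of $\mathcal P$ in $\operatorname{End}M$ is simple, so the ideal generated by $e|_M$ contains the identity. Hence some $c_j$ is invertible on $M$.

Take summing weights $\beta_j$ for the $c_j$ and independent $t_j$ uniform on $[0,\beta_j]$, and put $c=\sum_jt_jc_j$. If $c_j$ is invertible on $M$, then $\det(c|_M)$ is a nonzero polynomial in $t_j$, whatever the other coefficients are. So for almost every $\omega$, almost surely, $c$ is invertible on all factors on which $e\ne0$. This event is Borel in $(\omega,t)$, since it says that $\operatorname{tr}(1_{\{0\}}[c]\,c_j)=0$ for all $j$. By Fubini's theorem, one choice of $t$ works for almost all $\omega$. Then $1_{\mathbb C\setminus\{0\}}[c]\in\mathcal A$ acts as $1$ on the factors with $\operatorname{spr}(b|_M)>1$ and as $0$ on the others.

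Enumerate these elements, for all rational $b$, as $z_1,z_2,\dots$. Choose summing weights with $\gamma_{k+1}\le\gamma_k/3$ and put $h=\sum_k\gamma_kz_k$. The scalar by which $h$ acts on $M$ determines whether $\operatorname{spr}(b|_M)>1$ for every rational $b$. By scaling and continuity, it determines $\operatorname{spr}(b|_M)$ for every $b\in\mathcal P$. Finally,
$$b|_M=0\iff\operatorname{spr}(b'b|_M)=0\ \text{ for all }b'\in\mathcal P.\tag{2.1}$$
Indeed, if $bm\ne0$, then simplicity of $M$ gives $b'$ with $b'bm=m$. ∎

## 3. MAIN RESULTS

We work under the following assumptions.

**Conditions**

- (C1) The mapping $T:\mathbb X\to\mathbb X$ is continuous.
- (C2) The parameters $\lambda_n\in(0,1)$ and $\theta_{n,j},\phi_{n,j}\in\mathbb R$ are fixed before the problem is presented. They are either deterministic or drawn at random independently of the problem.
- (C3) The perturbations $\epsilon_n,\rho_n,\sigma_n\in\mathbb X$ are zero unless stated otherwise.

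**Algorithm 3.1**

**Initialization:** Set $u_0=\bar u$.

**Iterative step:** For $n\ge0$, compute
$$\begin{cases}v_n=u_n+\sum_{j=1}^n\theta_{n,j}(u_j-u_{j-1})+\epsilon_n,\\ w_n=u_n+\sum_{j=1}^n\phi_{n,j}(u_j-u_{j-1})+\rho_n,\\ u_{n+1}=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n .\end{cases}$$

Without perturbations, each $u_n$ is a program value. Conversely, the two inertial points let the algorithm run arbitrary programs: $w_n$ explores, while $v_n$ holds the current answer.

**Lemma 3.1.** *Let $Y_1,Y_2,\dots$ be programs and let $\ell_m\in(0,1)$. Put $y_0=\bar u$ and $y_m=Y_m(T,\bar u)$. The parameters can be chosen so that the algorithm runs in consecutive stages, where stage $m$ has one step for each line $x_i$ of $Y_m$ and this step gives*
$$u_{n+1}=(1-\ell_m)y_{m-1}+\ell_mTx_i .\tag{3.1}$$
*With perturbations the same holds, with $Tx_i$ replaced in the programs and in (3.1) by*
$$t_i=T(x_i+\rho_n)+\big((1-\ell_m)\epsilon_n+\sigma_n\big)/\ell_m .$$

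*Proof.* Every affine combination of $u_0,\dots,u_n$ has the form $u_n+\sum_j\theta_j(u_j-u_{j-1})$. Proceeding inductively, take $\lambda_n=\ell_m$, $v_n=y_{m-1}+\epsilon_n$ and $w_n=x_i+\rho_n$. Then $t_i=(u_{n+1}-(1-\ell_m)y_{m-1})/\ell_m$ is an affine combination of the iterates, with coefficients that do not depend on the problem. The same is therefore true of the next line and of $y_m$. ∎

**Theorem 3.2.** *Let $T_\omega:\mathbb R^{d(\omega)}\to\mathbb R^{d(\omega)}$ be admissible for every $\omega$ and jointly Borel in $(\omega,x)$. Write $(Ty)(\omega)=T_\omega y(\omega)$. If $V$ is a closed real linear subspace of $L^0$ with $T(V)\subset V$, then $V$ contains a field $p$ with $Tp=p$ almost everywhere.*

*Proof.* We discard countably many null sets without further mention.

*Step 1: an algebra acting on $V$.* Let $y_1,y_2,\dots$ be dense in $V$, with summing weights $\beta_j$. Let $E_\omega$ be the span of the $y_j(\omega)$, and let $P_\omega$ be the orthogonal projection onto it. Take independent variables $\xi_j$ with a common smooth density supported in $[-1,1]$, and put
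$$\zeta=\sum_j\beta_j\xi_jy_j,\qquad T^k_\omega x=\mathbb E_\xi\,T_\omega\big(P_\omega x+\zeta(\omega)/k\big).$$
Finitely many $y_j(\omega)$ form a basis of $E_\omega$, so $\zeta(\omega)$ has a smooth compactly supported density on $E_\omega$. Hence $T^k_\omega$ is $C^1$, and $T^k_\omega\to T_\omega$ pointwise on $E_\omega$.

Every realization of $\zeta$ belongs to $V$. Let $y\in V$. By the strong law of large numbers and Fubini's theorem, $T^ky$ is an almost everywhere limit of averages of fields $T(y+\zeta/k)$. Thus $T^ky\in V$. Taking difference quotients gives $DT^k(y)z\in V$ for all $y,z\in V$.

Let $A_1,A_2,\dots$ enumerate the fields $DT^k(y)$, where $k\ge1$ and $y$ lies in the rational span of the $y_j$. With $\mathcal A$ as in Section 2, we obtain $\mathcal AV\subset V$. Take $h\in\mathcal A$ from Lemma 2.4, and let $I_\tau\subset\mathcal P$ be the common annihilator of the factors with label $\tau$. It is a two-sided ideal of finite codimension.

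For a finite set $\Gamma\subset\Omega$, write $y_\Gamma=(y(\omega))_{\omega\in\Gamma}$ and $T_\Gamma=\prod_{\omega\in\Gamma}T_\omega$. Let $E_\Gamma$ be the span of the $(y_j)_\Gamma$. Each $y\in V$ is an almost everywhere limit of a sequence of the $y_j$. So, after removing a null set depending only on $y$, we have $y_\Gamma\in E_\Gamma$ for all $\Gamma$.

If $N\subset E_\Gamma$ is a $\mathcal P$-submodule, then
$$T_\Gamma(x+w)-T_\Gamma x\in N\qquad(x\in E_\Gamma,\ w\in N).\tag{3.2}$$
Indeed, by density and continuity, $DT^k_\Gamma(z)$ preserves $N$ for every $z\in E_\Gamma$. Integrate along the segment from $x$ to $x+w$ and let $k\to\infty$.

*Step 2: one correction for each label.* Fix $x\in V$. Put $r=Tx-x\in V$, and for $a\in\mathcal P$ put
$$R(a)=T(x+ar)-(x+ar).$$
By (3.2), the affine subspace $x_\Gamma+\mathcal Pr_\Gamma$ is invariant under $T_\Gamma$. This and Lemma 2.1(a) give two facts.

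(i) For each $a$ and $\Gamma$, there is $b\in\mathcal P$ with $R(a)=br$ on $\Gamma$.

(ii) For each $\Gamma$, there is $a\in\mathcal P$ with $R(a)=0$ on $\Gamma$.

Fix a label $\tau$. We claim that a single $a\in\mathcal P$ satisfies
$$R(a)(\omega)\in I_\tau r(\omega)\tag{3.3}$$
at all points $\omega$ where the label $\tau$ occurs.

For such $\omega$, the subspace $J_\omega=\{b\in\mathcal P:br(\omega)\in I_\tau r(\omega)\}$ contains $I_\tau$. Since $I_\tau$ has finite codimension, a finite set $\Gamma$ of these points satisfies $\bigcap_{\omega\in\Gamma}J_\omega=\bigcap_\omega J_\omega$. Choose $a$ by (ii). Given any point $\omega$ where $\tau$ occurs, choose $b$ by (i) for $\Gamma\cup\{\omega\}$. Then $br=0$ on $\Gamma$, so $b\in J_\omega$. This proves (3.3).

*Step 3: a measurable choice.* Put $e_\tau(\omega)=1_{\{0\}}[h(\omega)-\tau]$. It acts as $1$ on the factors with label $\tau$ and as $0$ on the others. If $\tau$ occurs at $\omega$, then
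$$b\in I_\tau\iff\operatorname{tr}\big(e_\tau(\omega)b'(\omega)b(\omega)\big)=0\ \text{ for all }b'\in\mathcal P.$$
The forward implication is clear. For the reverse one, all powers of $b'b$ have trace zero on the direct sum of the factors with label $\tau$, so (2.1) applies. By linear algebra, $I_\tau r(\omega)$ is therefore a Borel field of subspaces. Thus (3.3) is a Borel condition on $(\omega,\tau,a)$, where $\mathcal P$ is regarded as a countable union of finite-dimensional spaces.

Draw $\omega$ according to $\mu$, and then draw $\tau$ uniformly from the eigenvalues of $h(\omega)$. Let $\mu_\tau$ be the conditional law of $\omega$ given $\tau$. The pairs $(\tau,a)$ for which (3.3) holds $\mu_\tau$-almost everywhere form a Borel set. Almost all of its sections are nonempty by Step 2. Lemma 2.2 gives a Borel map $\tau\mapsto a_\tau$ such that, for almost every $\omega$, (3.3) holds with $a=a_\tau$ for every label $\tau$ at $\omega$.

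*Step 4: reducing the residual.* Write $a_\tau=\sum_jf_j(\tau)b_j$, where the $b_j$ are the monomials. Extend the $f_j$ by zero off the real axis and put
$$\hat a=\sum_jf_j[h]\,b_j .$$
The sum is finite at each $\omega$, so $\hat a\in\mathcal A$ by Lemma 2.3. Hence $x'=x+\hat ar\in V$. Put $r'=Tx'-x'$.

Let $\tau$ be a label at $\omega$. The matrix $\hat a(\omega)-a_\tau(\omega)$ vanishes on the factors with label $\tau$, so it equals $b(\omega)$ for some $b\in I_\tau$. Apply (3.2) with $\Gamma=\{\omega\}$ and $N=I_\tau r(\omega)$. Together with (3.3), this gives $r'(\omega)\in I_\tau r(\omega)$. Therefore
$$\mathcal Pr'(\omega)\subset I_\tau r(\omega)\quad\text{for every label }\tau\text{ at }\omega .$$

If $r(\omega)\ne0$, then $\mathcal Pr(\omega)$ has a simple quotient, which is isomorphic to a factor at $\omega$. For its label $\tau$, the submodule $I_\tau r(\omega)$ maps to zero in this quotient. Consequently
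$$\dim\mathcal Pr'(\omega)<\dim\mathcal Pr(\omega).$$
If $r(\omega)=0$, then $x'(\omega)=x(\omega)$.

Start from $x=0$ and repeat Steps 2–4. At almost every $\omega$, the resulting sequence in $V$ stops at a fixed point of $T_\omega$ after at most $d(\omega)$ rounds. Its limit is the required $p\in V$. ∎

**Theorem 3.3.** *(a) Let $\mu$ be a probability measure on a Borel subset of $\mathcal S$ whose mappings are admissible. There are deterministic parameters and numbers $\delta_n>0$, depending only on $\mu$, with the following property. For $\mu$-almost every $(T,\bar u)$ there is $p\in F(T)$ such that Algorithm 3.1 converges to $p$ whenever*
$$\max\{\|\epsilon_n\|,\|\rho_n\|,\|\sigma_n\|\}\le\delta_n\quad\text{for all large }n .$$

*(b) If a continuous $T:\mathbb R^d\to\mathbb R^d$ is not admissible, then for some $\bar u$ no sequence of program values has a fixed point of $T$ as a cluster point.*

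*Proof.* (a) For $\omega=(T,\bar u)$, put $T_\omega x=T(x+\bar u)-\bar u$. The fields $Y(T,\bar u)-\bar u$, over all programs $Y$, form a linear space that is invariant under these mappings. Its closure in $L^0$ is invariant by continuity. By Theorem 3.2, there are programs $Y_m$ whose values converge almost everywhere to a fixed point $p=p(T,\bar u)$.

Choose compact sets $\mathcal K_m\subset\mathcal S$ with $\mu(\mathcal K_m)>1-2^{-m}$. Choose $\ell_m\in(0,1)$ so that $\ell_m(1+\|Tx_i\|)\le1/m$ on $\mathcal K_m$ for all lines $x_i$ of $Y_m$, and apply Lemma 3.1.

The perturbed quantities $t_i$ and $y_m$ depend only on the perturbations of stage $m$. Choose the $\delta_n$ of that stage so small that, on $\mathcal K_m$, all these quantities lie within $1/m$ of their unperturbed values.

Almost every problem belongs to all but finitely many $\mathcal K_m$. For almost every problem, then, $y_m\to p$. By (3.1), the iterates of stage $m$ satisfy $\|u_{n+1}-y_{m-1}\|\le(\|y_{m-1}\|+1)/m$ for large $m$. Hence $u_n\to p$.

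(b) Take $\bar u$ in an invariant affine subspace without fixed points. All program values lie in this closed subspace. ∎

Random parameters allow us to treat every member of a family, with a weaker conclusion.

**Theorem 3.4.** *Let $\mathcal C\subset\mathcal S$ be a countable union of compact sets whose mappings are admissible. There is a random choice of parameters such that, for every problem in $\mathcal C$, Algorithm 3.1 satisfies $\|u_n-Tu_n\|\to0$ almost surely.*

*Proof.* Write $\mathcal C$ as an increasing union of compact sets $\mathcal K_m$. For a program $Y$, let $g_Y\in C(\mathcal K_m)$ be the minimum of $1$ and the residual of its value. By Theorem 3.3, $\inf_Y\int g_Y\,d\mu=0$ for every probability measure $\mu$ on $\mathcal K_m$.

Some convex combination of the $g_Y$ lies in the open convex set $\{g:\max g<m^{-3}\}$. Otherwise the Hahn–Banach and Riesz theorems would give a probability measure with $\int g_Y\,d\mu\ge m^{-3}$ for all $Y$.

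Draw $Y_m$ according to the weights of this combination. For each problem in $\mathcal K_m$ with $m\ge2$, the residual of $y_m$ exceeds $1/m$ with probability at most $m^{-2}$. By the Borel–Cantelli lemma, these residuals tend to zero almost surely.

There are only finitely many possibilities for $Y_{m-1}$ and $Y_m$. We can therefore choose $\ell_m$ so small that, on $\mathcal K_m$, the residual of each iterate (3.1) is within $1/m$ of the residual of $y_{m-1}$. Lemma 3.1 completes the proof. ∎

The next theorem holds in any dimension, and its parameters are explicit. The idea is that evaluating $T$ at a greatly extrapolated point acts as a test for zero.

**Theorem 3.5.** *There is one random choice of parameters with the following property. Let $\mathbb X$ be any real Banach space, and let $T:\mathbb X\to\mathbb X$ be compact with $Tx=\bar u$ outside a bounded set. Then Algorithm 3.1 satisfies $\operatorname{dist}(u_n,F(T))\to0$ almost surely.*

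*Proof.* Translate so that $\bar u=0$. Enumerate the programs with rational coefficients, and let $z_1,z_2,\dots$ be their values. Let $B_m$ bound the sum of the absolute values of the coefficients in the last line of each of the first $m$ programs. Put $N=m^2$ and $K=m^3(1+B_m)$.

List the pairs $(k,j)\in\{1,\dots,m\}^2$ as $(k_i,j_i)$, $1\le i\le N$, with $k_i$ nonincreasing. Let the numbers $\log\Lambda_i$ be independent and uniform on $[2\log K,\,2\log K+D]$, where
$$D=2m^2\big(N\log K+N^2\log(2N)\big).$$
Define the random program $Y_m$ by
$$s_i=z_{j_i},\qquad g_i=T\big(k_i(s_i-Ts_i)\big),\qquad G_i=\sum_{l\le i}\Lambda_lg_l,$$
$$y_m=\sum_{i=1}^NT\big(s_i+G_{i-1}+K\,TG_i\big).\tag{3.4}$$
Apply Lemma 3.1 with $\ell_m=1/(m+1)$.

If $T0=0$, all iterates are $0$. Otherwise there are positive constants $c,r,R,M$ such that:

- $\|Tx\|\ge c$ for $\|x\|\le r$;
- $Tx=0$ for $\|x\|\ge R$;
- $\|Tx\|\le M$ for all $x$, and hence $\|s_i\|\le B_mM$.

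The closure of $\{z_j\}$ is an invariant linear subspace, so it contains a fixed point by Schauder's theorem. Thus $\inf_j\|z_j-Tz_j\|=0$.

Put $\alpha_i=\Lambda_i\|g_i\|$. With probability at least $1-m^{-2}$, no $\alpha_i$ lies in $[1/K,K]$, and any two nonzero $\alpha_i$ differ by a factor greater than $2N$. Almost surely this holds for all large $m$.

Fix $k$. For large $m$, some $i$ has $k_i=k$ and $\|s_i-Ts_i\|\le r/k$. For this index, $\alpha_i\ge K^2c>K$. Let $i^*$ be the first index with $\alpha_{i^*}>K$. Then $k_{i^*}\ge k$ and $g_{i^*}\ne0$, so
$$\|s_{i^*}-Ts_{i^*}\|<R/k .$$
Moreover, $\|G_i\|\le N/K\le1/m$ for $i<i^*$, while $\|G_i\|\ge K/2$ for $i\ge i^*$.

Now consider the terms of (3.4) for large $m$. If $i<i^*$, the argument has norm at least $Kc-B_mM-1\ge R$. If $i>i^*$, then $TG_i=0$ and the argument has norm at least $K/2-B_mM\ge R$. All these terms vanish, and $TG_{i^*}=0$. Hence
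$$y_m=T(s_{i^*}+G_{i^*-1}).$$

Since $k$ was arbitrary, the residuals of the points $s_{i^*}$ tend to zero. By compactness of $T$, every subsequence of these points has a further subsequence converging to a fixed point. Along it, $y_m$ converges to the same point. Thus $\operatorname{dist}(y_m,F(T))\to0$, and the result follows from (3.1) because $T$ is bounded. ∎

We record three consequences.

**Corollary 3.6.** *There is one deterministic choice of parameters such that, for every $k\ge2$, Algorithm 3.1 converges to a fixed point for Lebesgue-almost every complex polynomial of degree $k$ and almost every $\bar u\in\mathbb C$.*

*Proof.* Such a polynomial has a fixed point, so it is admissible unless it preserves a real line. The polynomials that preserve a line are conjugates of real polynomials by isometries. They depend smoothly on $k+3<2k+2$ real parameters and so form a null set. Apply Theorem 3.3 to a probability measure equivalent to the sum of the Lebesgue measures over all degrees. ∎

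This does not conflict with [16], which concerns the iteration of a single rational map.

**Corollary 3.7.** *There is one random choice of parameters such that $\|u_n-Tu_n\|\to0$ almost surely for every $d$, every $\bar u\in\mathbb R^d$, and every $T:\mathbb R^d\to\mathbb R^d$ that is either bounded and Lipschitz, or polynomial and admissible.*

*Proof.* The first class is $\sigma$-compact by the Arzelà–Ascoli theorem. For fixed degree and dimension, admissibility is a first-order condition on the coefficients of a polynomial mapping. By the Tarski–Seidenberg theorem it defines a semialgebraic set, and such sets are $\sigma$-compact. Apply Theorem 3.4. ∎

**Corollary 3.8.** *Let $C$ be a compact convex subset of a Hilbert space, let $S:C\to C$ be continuous, and let $\bar u\in C$. Apply the scheme of Theorem 3.5 to*
$$Tx=\bar u+\max\{0,1-\operatorname{dist}(x,C)\}\,(SP_Cx-\bar u),$$
*where $P_C$ is the metric projection. Then $\operatorname{dist}(u_n,F(S))\to0$ almost surely.*

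*Proof.* The mapping $T$ takes values in $C$ and agrees with $S$ on $C$, so $F(T)=F(S)$. It also satisfies the hypotheses of Theorem 3.5. ∎

## 4. COUNTEREXAMPLES

The results of this section apply to arbitrary sequences of programs. We take $\bar u=0$ and write $q(t)=\max\{-1,\min\{1,t\}\}$.

**Theorem 4.1.** *Let $\mathbb H$ be an infinite-dimensional real Hilbert space and let $L>1$. There are $c>0$ and a random compact $L$-Lipschitz mapping $T_\omega$ of $\mathbb H$ such that the value $y=Y(T_\omega,0)$ of every program satisfies*
$$\mathbb P\big(\|y-T_\omega y\|>c\big)>1/96 .\tag{4.1}$$
*Consequently, for every deterministic or random sequence of programs, there is a compact $L$-Lipschitz mapping for which the residuals do not tend to zero in probability. For averaging programs, there is also such a failure for some compact Lipschitz mapping that vanishes outside a bounded set.*

*Proof. Step 1: a recursion on a tree.* Let $g$ range over the finite binary words, and let $\mathbb H_0$ be the Hilbert space with norm $\|x\|^2=\sum_g4^{-|g|}x_g^2$. The cube $\{x:|x_g|\le1\text{ for all }g\}$ is compact in $\mathbb H_0$.

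Let $\omega_g=(\xi_g,\eta_g)$, where $\xi_g$ is a fair sign, $\eta_g$ is uniform on $[-1/2,1/2]$, and all these variables are independent. Define
$$(Qx)_g=q(x_g),\qquad (Sx)_g=\xi_g\,q\big(128\,(q(x_{g0})q(x_{g1})-\eta_g)\big).$$
Both mappings take values in the cube. The mapping $Q$ is nonexpansive and idempotent. The mapping $S$ is $400$-Lipschitz, since $2\cdot128\sqrt2<400$, and $SQ=S$.

Call a random vector $x$ *local* if $x_g=\varphi((\omega_{gg'})_{g'})$ for all $g$, where $\varphi$ is one Borel function of finitely many variables $\omega_{g'}$. Local vectors form a linear space that is preserved by $Q$ and $S$. We claim that every local $x$ satisfies
$$\beta:=\mathbb P\big(|x_\emptyset-(Sx)_\emptyset|>1/10\big)>1/96 .\tag{4.2}$$

Let $\psi_g\in\{-1,1\}$ be the sign of $x_g$, with $\psi_g=1$ when $x_g=0$. Since $\eta_\emptyset$ is independent of $(x_0,x_1)$, we have $|(Sx)_\emptyset|=1$ with probability at least $1-1/64$. By locality, it follows that
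$$\mathbb P(|x_g-\psi_g|>1/10)\le\beta+1/64\quad\text{for every }g .$$
If $|x_0-\psi_0|$ and $|x_1-\psi_1|$ are both at most $1/10$, then $(Sx)_\emptyset=\xi_\emptyset\psi_0\psi_1=:\psi'$. Hence
$$\gamma:=\mathbb P(\psi_\emptyset\ne\psi')\le3\beta+1/32 .$$

Let $\mathcal F_j$ be generated by the $\omega_g$ with $|g|<j$. Put
$$r_j=\mathbb E\big[\mathbb E[\psi_\emptyset\mid\mathcal F_j]^2\big],\qquad r_j'=\mathbb E\big[\mathbb E[\psi'\mid\mathcal F_j]^2\big].$$
Then $|r_j-r'_j|\le2\,\mathbb E|\psi_\emptyset-\psi'|=4\gamma$. The two subtrees are independent copies of the whole tree, so $r_0'=0$ and $r'_{j+1}=r_j^2$.

Suppose that $\gamma\le1/16$. Then $r_0\le1/4$ and $r_{j+1}\le r_j^2+1/4$, so $r_j\le1/2$ for all $j$. But $r_j=1$ for large $j$, because $\psi_\emptyset$ depends on finitely many variables. Thus $\gamma>1/16$, which proves (4.2).

*Step 2: lowering the Lipschitz constant.* Choose $k\ge2$ with $L^k\ge400$. On $\mathbb H_0^k$, with squared norm $\sum_{i=0}^{k-1}L^{2i}\|x^i\|^2$, define
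$$T_\omega(x^0,\dots,x^{k-1})=(Sx^{k-1},Qx^0,\dots,Qx^{k-2}).$$
This mapping is compact and $L$-Lipschitz. Since $\|x^{k-1}-Qx^0\|\le\sum_{i=1}^{k-1}\|x^i-Qx^{i-1}\|$, we have
$$\|x^0-Sx^0\|\le\|x^0-Sx^{k-1}\|+400\|x^{k-1}-Qx^0\|\le400k\,\|x-T_\omega x\| .$$
Every component of a program value is local. So (4.2) gives (4.1) with $c=1/(4000k)$. To pass to $\mathbb H$, embed $\mathbb H_0^k$ isometrically in $\mathbb H$ and precompose $T_\omega$ with the orthogonal projection onto it.

*Step 3: the consequences.* Suppose that a random sequence of programs had residuals tending to zero in probability for every $\omega$. Fubini's theorem and dominated convergence would then contradict (4.1).

Finally, all $T_\omega$ take values in one ball centred at $0$, and averaging programs never leave this ball. Multiply $T_\omega$ by a Lipschitz cutoff with bounded support that equals $1$ on the ball. This changes neither the values nor the residuals of averaging programs. ∎

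The mappings $T_\omega$ are admissible, and they form a compact family in the uniform norm. So neither Theorem 3.3(a) nor Theorem 3.4 extends to infinite dimensions. The next result shows that the null set in Theorem 3.3(a) cannot in general be removed, even if only vanishing residuals are required.

**Theorem 4.2.** *For every deterministic sequence of programs $Y_n$, there is a continuous $T:\mathbb R^4\to[-1,1]^4$ for which the residuals of $Y_n(T,0)$ do not tend to zero.*

*Proof.* Suppose that the residuals tend to zero for every such $T$.

*Step 1: a fixed point that is never evaluated.* Run the programs on the scalar mapping $s\mapsto t\cos s$. Each line is an entire function $s(t)$. It cannot satisfy $s(t)=t\cos s(t)$ identically: that identity would make $s$ injective, hence affine and nonconstant, and no such function satisfies it. So each line is a fixed point for only countably many $t$. Fix $t\in(0,1)$ such that no line of any $Y_n$ equals the unique fixed point $s^*$.

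*Step 2: a family of mappings.* Let $U\subset\mathbb R^2\times\mathbb R$ be the half-space $\{z\le0\}$ with a solid polyhedral arch attached inside $(-1/2,1/2)^2\times[0,1/2]$. Put
$$G=\operatorname{dist}(\cdot,\mathbb R^3\setminus U)-\operatorname{dist}(\cdot,U),\qquad\Sigma=\partial U\cap[-1,1]^3 .$$
Then $\Sigma$ is a square with one handle. Its boundary loop $\partial[-1,1]^2\times\{0\}$ is not contractible in $\Sigma$. Choose $\delta<1/4$ so that the open $\delta$-neighbourhood $W$ of $\Sigma$, in the maximum norm, retracts onto $\Sigma$.

For bounded continuous $h:\mathbb R\to\mathbb R^2$, define
$$T_h(s,y,z)=\big(t\cos s,\ q(y_1+h_1(s)),\ q(y_2+h_2(s)),\ q(z+G(y,z))\big).$$
For $y\in[-1,1]^2$, the equation $z=q(z+G(y,z))$ holds exactly on $\Sigma$. By compactness, there is $\varepsilon>0$, independent of $h$, such that a residual at most $\varepsilon$ forces $(y,z)\in W$.

*Step 3: uniformity.* Apply Baire's theorem in the Banach space of those $h$ with $h(s^*)=0$, normed by $\max_i\sup_s|h_i(s)|$. It gives $h^0$, $\kappa>0$ and $n_0$ such that $Y_n(T_h,0)$ has residual at most $\varepsilon$ whenever $n\ge n_0$ and $h$ lies in this space within distance $\kappa$ of $h^0$.

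The value of $Y_n$ and its residual involve $h$ at only finitely many points. These points do not depend on $h$ and differ from $s^*$. Hence the same bound holds for $h=h^0+c$ with any constant $c\in[-\kappa,\kappa]^2$. Indeed, we may multiply $c$ by a continuous function with values in $[0,1]$ that vanishes at $s^*$ and equals $1$ at those points.

For $n\ge n_0$, the last three coordinates of $Y_n(T_{h^0+c},0)$ therefore define a continuous mapping
$$\Phi_n:[-\kappa,\kappa]^2\to W .$$

*Step 4: the contradiction.* For $i=1,2$, the coordinate $y_i$ of $\Phi_n(c)$ depends only on $c_i$. If $c_i=\pm\kappa$, every fixed point of $T_{h^0+c}$ has $y_i=\pm1$. By our supposition, this coordinate then tends to $\pm1$.

For large $n$, it follows that $\Phi_n$ maps each side of the square into the $\delta$-neighbourhood of the corresponding side of $\partial\Sigma$. These neighbourhoods are convex and lie in $W$. A straight-line homotopy in $W$ thus joins the boundary restriction of $\Phi_n$ to the loop $c\mapsto(c/\kappa,0)$. This loop is then contractible in $W$, and hence in $\Sigma$, a contradiction. ∎

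## 5. APPLICATIONS TO IMAGE RESTORATION PROBLEMS

Let $\nu=\Delta u+e$ be a degraded image, where $u\in\mathbb R^d$, the matrix $\Delta$ is a blur, and $e$ is noise. The forward–backward mapping used in [23] is a gradient step followed by soft thresholding. Plug-and-play methods [22] replace the thresholding by a denoiser $D$ and seek a fixed point of
$$Tu=D\big(u-r\Delta^{\top}(\Delta u-\nu)\big).\tag{5.1}$$
Convergence results such as [18] restrict the step size $r$ and the Lipschitz behaviour of $D$. For the existence of a convergent prescribed scheme, no such restriction is needed.

**Corollary 5.1.** *Let $D:\mathbb R^d\to[0,255]^d$ be continuous, and let $T$ be given by (5.1).*

*(a) If $D$ is Lipschitz, with any constant, the scheme of Corollary 3.7 satisfies $\operatorname{dist}(u_n,F(T))\to0$ almost surely for all $\Delta,\nu,r$ and $\bar u$.*

*(b) For any probability distribution of $(\Delta,\nu,r,\bar u)$, there is a deterministic scheme that converges almost surely to a fixed point of $T$.*

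*Proof.* The mapping $T$ is bounded and continuous, hence admissible. Vanishing residuals make the iterates bounded, with all cluster points in $F(T)$. Apply Corollary 3.7 for (a) and Theorem 3.3 for (b). ∎

These are existence statements, and we do not propose the schemes for practical deblurring. For general Lipschitz mappings, every deterministic method based on function values needs exponentially many evaluations in the dimension in the worst case [11].

## 6. CONCLUSIONS

We have examined the limits of Krasnoselskii–Mann iterations with prescribed parameters and unbounded memory. In finite dimensions, the only obstruction to almost sure convergence under a given distribution of problems is an invariant affine subspace without a fixed point. Quasi-nonexpansiveness is one of many ways to exclude it.

In infinite-dimensional Hilbert spaces, compactness together with a Lipschitz constant arbitrarily close to one is not enough. For compact mappings that equal the starting point outside a bounded set, random inertial schemes succeed where all averaging schemes fail.

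The parameters in Theorems 3.3 and 3.4 are obtained nonconstructively. We have not decided whether Theorem 4.2 holds in dimensions two and three, or whether Theorem 3.3(a) extends to continuously differentiable compact mappings in infinite dimensions.

## REFERENCES

[1] D. Aldous, A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Annals of Applied Probability* 15 (2005) 1047–1110.

[2] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[3] C.E. Chidume, S.A. Mutangadura, An example on the Mann iteration method for Lipschitz pseudocontractions, *Proceedings of the American Mathematical Society* 129 (2001) 2359–2363.

[4] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, *Journal of Optimization Theory and Applications* 204 (2025) 35.

[5] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698 (2025).

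[6] Q.L. Dong, Y.J. Cho, T.M. Rassias, General inertial Mann algorithms and their convergence analysis for nonexpansive mappings, in: *Applications of Nonlinear Analysis*, Springer, 2018, 175–191.

[7] Q.L. Dong, J. Huang, X.H. Li, Y.J. Cho, T.M. Rassias, MiKM: multi-step inertial Krasnosel'skii–Mann algorithm and its applications, *Journal of Global Optimization* 73 (2019) 801–824.

[8] S. Drapeau, M. Karliczek, M. Kupper, M. Streckfuß, Brouwer fixed point theorem in $(L^0)^d$, arXiv:1305.2890 (2013).

[9] M. Eiermann, W. Niethammer, R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, *Numerische Mathematik* 47 (1985) 505–533.

[10] R.L. Franks, R.P. Marzec, A theorem on mean-value iterations, *Proceedings of the American Mathematical Society* 30 (1971) 324–326.

[11] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* 5 (1989) 379–416.

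[12] S. Ishikawa, Fixed points by a new iteration method, *Proceedings of the American Mathematical Society* 44 (1974) 147–150.

[13] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[14] M.A. Krasnosel'skii, Two remarks on the method of successive approximations, *Uspekhi Matematicheskikh Nauk* 10 (1955) 123–127.

[15] W.R. Mann, Mean value methods in iteration, *Proceedings of the American Mathematical Society* 4 (1953) 506–510.

[16] C. McMullen, Families of rational maps and iterative root-finding algorithms, *Annals of Mathematics* 125 (1987) 467–493.

[17] A.V. Ponosov, A counterexample to the stochastic version of the Brouwer fixed point theorem, *Russian Universities Reports. Mathematics* 26(134) (2021) 143–150.

[18] E.K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, W. Yin, Plug-and-play methods provably converge with properly trained denoisers, *Proceedings of the 36th International Conference on Machine Learning* (2019) 5546–5557.

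[19] D.G. Saari, Iterative price mechanisms, *Econometrica* 53 (1985) 1117–1131.

[20] H. Scarf, The approximation of fixed points of a continuous mapping, *SIAM Journal on Applied Mathematics* 15 (1967) 1328–1343.

[21] B.S. Tsirelson, An example of a stochastic differential equation having no strong solution, *Theory of Probability and its Applications* 20 (1975) 416–418.

[22] S.V. Venkatakrishnan, C.A. Bouman, B. Wohlberg, Plug-and-play priors for model based reconstruction, *IEEE Global Conference on Signal and Information Processing* (2013) 945–948.

[23] R. Wangkeeree, R. Wangkeeree, Y.A. Belay, K. Ungchittrakool, P. Thammasiri, P. Preechasilp, A Halpern method for solving perturbed double inertial Krasnoselskii–Mann iterations with applications to image restoration problems, *Bangmod International Journal of Mathematical and Computational Science* 11 (2025) 351–376.
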